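# On–Off Random Access with Fewer Measurements than Active Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an on–off random access channel with $n$ users, an average of $k=\lambda n$ of them active, and a Gaussian codebook of length $m$. Received powers are controlled and phases are unknown. Fletcher, Rangan and Goyal showed that sequential orthogonal matching pursuit (OMP) with power shaping finds the active users at total signal-to-noise ratio (SNR) $S$ from about $k+k(\sqrt{\log (n-k)}+\sqrt{\log k})^2/\log(1+S)$ measurements. We give a polynomial-time detector that succeeds for every power profile covered by their theorem, and also for $m$ as small as $(1+o(1))k/2$. It uses the values of the powers to null one real dimension per user instead of two. We also prove a converse for all power profiles and all detectors. Together these give the sharp threshold

$$m\sim\frac{k/2}{1-(1+S)^{-1/(2\log(n/k))}}$$

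whenever $\log^2 n\ll k\le n^{1-c}$ and $S\to\infty$, and whenever $\lambda$ is fixed and $S\gg\log n$.

## I. Introduction

In on–off random access, each user owns one codeword and either sends it or stays silent. The receiver must identify the senders. Fletcher, Rangan and Goyal [1] treated this as sparsity pattern recovery. Their main theorem shows that a one-pass detector, sequential OMP (SeqOMP), keeps improving with the SNR if the received powers are suitably graded.

Their condition has two costs. Every user needs enough power for a nearly error-free decision against the interference of all weaker users. Also, cancelling a user consumes one complex dimension, so $m$ must exceed $k$. We reduce both costs, and show that at high SNR no further reduction is possible.

- *A weaker condition for every power profile:* The logarithmic factor paid against interference drops from $(\sqrt{\log(n-k)}+\sqrt{\log k})^2$ to $\log(n/k)$, or to a constant when $\lambda$ is fixed. The additive term $k$ drops to $k/2$ (Theorem 1).
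- *Overloaded operation:* For fixed $\lambda$ and any $\delta>0$, exact detection is possible in polynomial time with $m=(1+\delta)k/2$ and $S=O(\log n)$. The high-SNR conclusion of [1] is $m\approx5k$ with $S=\Theta(k)$.
- *A matching converse:* As $S\to\infty$, no power profile and no detector can beat the threshold in the abstract (Theorem 2).

Several ingredients come from earlier work. The model and ordered cancellation are from [1], [2]. Repeated testing at a low threshold under a decaying power allocation is due to Joseph and Barron [8]. Our update resembles hard thresholding pursuit [9], with a degrees-of-freedom correction as in [10]. The leave-one-out iterates follow Zhong and Boumal [11], and one part of the converse uses the second-moment method, as in [12].

Section II fixes the model and Section III reviews known bounds. Section IV gives the detector and its guarantee, Section V the converse, and Section VI the conclusions. The two theorems are proved in the appendices.

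## II. Channel Model

### A. Problem Formulation

As in [1], the receiver knows $A\in\mathbb C^{m\times n}$ and observes

$$y=Ax+w,\qquad x_j=b_j\sqrt{p_j}\,e^{\mathrm i\theta_j}.$$

The entries of $A$ and $w$ are i.i.d. $\mathcal{CN}(0,1/m)$, and $a_j$ is the $j$th column of $A$. The activities $b_j$ are i.i.d. Bernoulli$(\lambda)$, independent of $A$ and $w$. The active set is $I=\{j:b_j=1\}$. The *power profile* $p_1\ge\dots\ge p_n>0$ is deterministic, and the total SNR is $\lambda\sum_jp_j$.

A detector is *reliable* if $p_{\rm err}=\Pr(\hat I\ne I)\to0$ uniformly over the phases $\theta_j$. All parameters may vary with $n$. Throughout, $k=\lambda n\to\infty$ and $n-k\to\infty$. Define

$$\hat\sigma^2(\ell)=1+\lambda\sum_{j>\ell}p_j,\qquad \gamma_\ell=\frac{p_\ell}{\hat\sigma^2(\ell)},\qquad\gamma=\min_\ell\gamma_\ell,$$

$$L=\Big(\sqrt{\log(n-k)}+\sqrt{\log k}\Big)^2 .$$

For large $n$ we have $\log n\le L\le4\log n$. Our bounds use the function

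$$M(S,H)=\frac{k/2}{1-(1+S)^{-1/(2H)}}. \tag{1}$$

### B. Power Control

Power shaping in [1] lets the receiver set the levels $p_j$. SeqOMP then uses only their order, whereas our detector uses their values. Some such knowledge is needed when $m<k$, because any $k$ codewords then span $\mathbb C^m$.

## III. Performance with Existing Methods

Table I summarizes the bounds, with factors $1+\delta$ omitted.

| Method | Measurements | Source |
|---|---|---|
| SeqOMP with power shaping, sufficient | $kL/\log(1+S)+k$ | [1] |
| Two-step selector with equal powers, sufficient | $O(k\log(en/k)+k\log(n)/S)$ | [4] |
| Sum-rate bound, necessary | $k\log(n/k)/\log(1+S)$ | see [3] |
| Tangential OMP with power shaping, sufficient | $M(SH/L,H)$ | Corollary 1 |
| Any profile and detector, necessary as $S\to\infty$ | $M(S,\log(n/k))$ | Theorem 2 |

*Table I. Here $H$ is the larger of $\log(n/k)$ and a constant.*

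### A. Sequential OMP

Theorem 1 of [1] assumes $\gamma\to0$ and

$$\max_{1\le i<n}\ \log(n)\,\hat\sigma^{-4}(i)\sum_{j>i}p_j^2\to0. \tag{2}$$

It states that SeqOMP is reliable if, for some $\delta>0$,

$$m\ge(1+\delta)L/\gamma+k. \tag{3}$$

The real-valued version is in [2].

### B. Other Detectors

Ndaoud and Tsybakov [4] obtain exact recovery in polynomial time with unknown gains. Their guarantee requires order $k\log(n/k)$ measurements however high the SNR. Jin, Kim and Rao [5] derive limits for unequal gains from the multiple access channel (MAC). Chen, Chen and Guo [3] show that the sum-rate bound is the exact identification cost when the per-user power is fixed, unless that bound is $o(k)$. They use exhaustive search and fully known gains.

### C. Information Dimension

A symbol of known modulus has one real degree of freedom. The information dimension theory of Wu and Verdú [6] therefore suggests the value $k/2$. Donoho, Javanmard and Montanari [7] reach the information dimension efficiently with spatially coupled matrices. Their guarantee concerns mean squared error for a fixed real signal distribution. It does not cover exact detection, i.i.d. codebooks or vanishing $\lambda$.

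## IV. Tangential Orthogonal Matching Pursuit

### A. Algorithm

We regard complex vector spaces as real spaces with inner product $\operatorname{Re}(a^*b)$. A *state at index $\ell$* is a vector $u\in\mathbb C^n$ with $|u_j|\in\{0,\sqrt{p_j}\}$ for $j\le\ell$ and $u_j=0$ for $j>\ell$. Its tangent space is

$$T(u)=\{(\mathrm i\,t_ju_j)_{j\le n}:t\in\mathbb R^n\}.$$

Let $\alpha_\ell=1-\lambda\ell/(2m)$. An *update* at index $\ell$ with threshold $\tau$ first computes

$$d=\operatorname*{arg\,min}_{d\in T(u)}\|y-A(u+d)\|,\qquad r=y-A(u+d),\qquad v=u+d+\frac{A^*r}{\alpha_\ell}, \tag{4}$$

taking the minimizer of least norm. It then sets $u_j^+=\sqrt{p_j}\,v_j/|v_j|$ if $j\le\ell$ and $|v_j|>\tau\sqrt{p_j}$, and $u_j^+=0$ otherwise.

**Algorithm 1 (TanOMP).** Given thresholds $\tau_1$ and $\tau_2$:

1. Set $u=0$.
2. For $\ell=1,\dots,n-1$, apply $1+\lceil\log_2(p_\ell/p_{\ell+1})\rceil$ updates at index $\ell$ with threshold $\tau_1$.
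3. Apply $t_*=1+\lceil\log_2n\rceil$ updates at index $n$ with threshold $\tau_2$.
4. Return the support of $u$.

The cost is $O(n+\log(p_1/p_n))$ least-squares problems.

Nulling only the tangent direction leaves a residue that is quadratic in the phase error. The residue of a strong user could hide the weak users, so all phases are re-estimated as the interference falls. All activity decisions are revisited as well. Errors in step 2 therefore only have to be rare.

### B. Tangential OMP Performance

**Theorem 1.** *For each $\delta\in(0,1]$ there is a constant $H_0\ge1$ with the following property. Put $H=\max\{\log(1/\lambda),H_0\}$. Suppose that $m/\log^2n\to\infty$ and*

$$m\ge(1+\delta)\Big(\frac H{\gamma_\ell}+\frac{\lambda\ell}2\Big)\ \text{ for all }\ell,\qquad m\ge(1+\delta)\Big(\frac L{p_n}+\frac k2\Big). \tag{5}$$

*Then TanOMP is reliable with the thresholds*

$$\tau_1=1-\eta,\qquad\tau_2=\eta+(1-2\eta)\sqrt{\log(n-k)/L},\qquad\text{where }\eta=\delta/20 .$$

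*Proof.* See Appendix I. ∎

In (5), the large factor $L$ is paid only against thermal noise.

### C. Comparison with Sequential OMP

The hypotheses of [1, Thm. 1] imply those of Theorem 1. We may take $\delta\le1$. Then (3) implies (5), since $p_n\ge\gamma$ and $H\le L$ for large $n$.

The profile in [1] need not be sorted, but sorting cannot decrease $\gamma$. Indeed, take the users with sorted indices $\ell,\dots,n$. Whichever of them came first in the original order had no more power than user $\ell$, and at least as much interference.

It remains to check that $m\gg\log^2n$. In the original order, put $N=\min\{n-1,\lceil1/(\lambda\gamma)\rceil\}$, $i=n-N$ and $P=\sum_{j>i}p_j\ge N\gamma$. By Cauchy–Schwarz,

$$\hat\sigma^{-4}(i)\sum_{j>i}p_j^2\ge\frac{P^2}{N(1+\lambda P)^2}\ge\frac{N\gamma^2}9\ge\frac{\min\{(n-1)\gamma^2,\gamma\}}9 .$$

So (2) forces $\gamma\log n\to0$, and (3) gives $m\gg\log^2n$.

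### D. Power Shaping

**Corollary 1.** *Let $\delta$ and $H$ be as in Theorem 1, let $S=S(n)>0$, and suppose $m/\log^2n\to\infty$. If*

$$m\ge(1+\delta)\,M(SH/L,H),$$

*then TanOMP is reliable for a power profile with total SNR at most $S$. It uses $O(n+\log(1+S))$ updates.*

*Proof.* Put $M_\ell=M(SH/L,H)-\lambda\ell/2>0$. Working down from $\ell=n$, define

$$p_\ell=\frac{Z_\ell}{M_\ell},\qquad Z_\ell=L+H\lambda\sum_{j>\ell}p_j .$$

Since $H\le L$, condition (5) holds. The profile is decreasing because $p_{\ell-1}/p_\ell=(M_\ell+\lambda H)/(M_\ell+\lambda/2)$. By Bernoulli's inequality,

$$Z_{\ell-1}/Z_\ell=1+\lambda H/M_\ell\le(M_{\ell-1}/M_\ell)^{2H}.$$

Hence $Z_0\le L(M_0/M_n)^{2H}=L+HS$. This gives $\lambda\sum_j p_j\le S$ and $p_1/p_n\le1+S$. ∎

This profile is approximately a power of the remaining dimension $M_\ell$, whereas the profile of [1] is exponential in $\ell$.

## V. Relations to MAC Capacity

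The sum-rate bound counts only the information in the activities. To see the weak users, however, the receiver must also learn the phases of the strong ones. The next theorem accounts for this.

**Theorem 2.** *Let $S\to\infty$. Suppose some detector, which may know the profile, is reliable for some profile with total SNR at most $S$. Then*

$$m\ge(1-o(1))\,M(S,\log(1/\lambda)).$$

*This remains true if $p_{\rm err}$ is only averaged over i.i.d. uniform phases.*

*Proof.* See Appendix II. ∎

**Corollary 2.** *Let $k/\log^2n\to\infty$, and assume one of the following:*

- *(a) $k\le n^{1-c}$ for a fixed $c>0$, and $S\to\infty$;*
- *(b) $\lambda$ is bounded away from zero, and $S/\log n\to\infty$;*
- *(c) $\log S/\log\log n\to\infty$.*

*Put $m^*=M(S,\log(1/\lambda))$ and fix $\delta\in(0,1)$. With total SNR at most $S$, reliable detection is impossible if $m\le(1-\delta)m^*$. TanOMP with power shaping achieves it if $m\ge(1+\delta)m^*$.*

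*Proof.* By Theorem 2 and Corollary 1, applied with $\delta/2$, it suffices to show $M(SH/L,H)\sim m^*$. In every case $SH/L\to\infty$. Along a subsequence where $\log(1/\lambda)$ is bounded, both quantities are asymptotic to $k/2$. Along one where it diverges, we are in case (a) or (c). Then $H=\log(1/\lambda)$ and $\log(L/H)=o(\log S)$. So $\log(1+SH/L)\sim\log(1+S)$, and the claim follows from (1). ∎

When $\log S\ll\log(n/k)$, the threshold $m^*$ reduces to the sum-rate bound. When $\log S\gg\log(n/k)$, it reduces to $k/2$. In between, it exceeds both by a constant factor. It is below $k$ exactly when $1+S>(n/k)^{2\log2}$. Table II evaluates the bounds at $S=k$, the high-SNR scaling considered in [1].

| $k$ | SeqOMP bound [1] | Sharp threshold $m^*$ | Sum-rate bound |
|---|---|---|---|
| $n^{1/2}$ | 6.83 | 1.27 | 1 |
| $n^{2/3}$ | 5.95 | 0.79 | 0.5 |
| $n^{4/5}$ | 5.49 | 0.58 | 0.25 |
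| $\lambda n$, $\lambda$ fixed | 5 | 0.5 | 0 |

*Table II. Limits of $m/k$ at $S=k$.*

## VI. Conclusions

With accurate power control, one antenna can identify nearly two active users per complex measurement in polynomial time. Formula (1) gives the exact trade-off with the SNR in the regimes of Corollary 2.

Outside those regimes, and in particular at bounded SNR, we do not claim a sharp threshold. The converse is for the Gaussian codebook of [1], and shows only that the error probability does not vanish. The results are asymptotic, the constant $H_0$ is large, and errors in power control are not analyzed.

## Appendix I: Proof of Theorem 1

### A. Proof Outline

We first show that step 2 keeps the state accurate on all but a few coordinates. For step 3, we introduce a genie-aided sequence that is told $I$, and show that its statistics $v_j$ clear the threshold with a margin. We then show that the actual iterates converge to this sequence.

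The constants $C,c>0$ depend only on $\delta$ and may change between lines. We choose $\epsilon$ small in terms of $\delta$, then $H_0$ large in terms of both, and then let $n\to\infty$. "With high probability" (w.h.p.) means with probability tending to one, and random $o(\cdot)$ terms are meant in probability. No estimate depends on the phases. Put

$$\bar m=\min\{m,n\}\ge k/2,\qquad s=\lfloor\epsilon^3\bar m/H\rfloor .$$

Since $H\le\log n$ eventually, $\bar m/H\gg\log n$ and $s\to\infty$.

At index $\ell$, write $\alpha=\alpha_\ell$ and $I_\ell=I\cap\{1,\dots,\ell\}$. Let $x^\ell$ be $x$ with the entries beyond $\ell$ set to zero. By (5), $\alpha\ge\delta/2$. Kolmogorov's maximal inequality gives

$$\max_\ell\big||I_\ell|-\lambda\ell\big|=o(m). \tag{6}$$

In particular, $|I|\le(1-c)2m$ and $|I|\le2\bar m$ w.h.p.

A set used as a subscript restricts a vector to those entries, or a matrix to those columns. We write $\Pi_u$ for the orthogonal projection onto $T(u)$. It acts on each coordinate separately.

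### B. Gaussian Facts

We use the following standard facts [13], [14].

- **(F1)** A real $N\times K$ matrix with $K\le N$ and i.i.d. $\mathcal N(0,1/N)$ entries has all singular values within $\sqrt{K/N}+t$ of 1, except with probability $2e^{-Nt^2/2}$.
- **(F2)** For $r\le N$ and $0<t\le1$, $\Pr(|\chi_r^2-r|>tN)\le2e^{-Nt^2/8}$.
- **(F3)** If $f$ is 1-Lipschitz and $z\sim\mathcal{CN}(0,\nu\,\mathrm{Id})$, then $\Pr(f(z)>\mathbf Ef(z)+t)\le e^{-t^2/\nu}$.
- **(F4)** The unit sphere of $\mathbb R^r$ has a subset of at most $9^r$ points on which every quadratic form attains, in absolute value, at least half its norm.
- **(F5)** If $r\ne0$ is independent of $a_j$, then $m|a_j^*r|^2/\|r\|^2$ is exponential with mean one.

We also use the elementary inequality

$$\left|\frac a{|a|}-\frac b{|b|}\right|\le\frac{2|a-b|}{|b|}. \tag{7}$$

It remains true for $a=0$ if $a/|a|$ is read as any number of modulus one.

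### C. Preliminary Lemmas

For a state $u$ at index $\ell$, let

$$B(u)=\{j:|u_j-x_j^\ell|>\epsilon\sqrt{p_j}\}.$$

This set contains all missed detections and false alarms. We say that a set $F$ *covers* $u$ if $B(u)\subset F$ and $|F|\le4s$.

**Lemma 1.** *W.h.p., the following hold for all $\ell$, all states $u$ and all $F$ covering $u$.*

*(a) $\|A_{I\cup F}\|\le C$, and $\|Ad\|\ge c\|d\|$ for all $d\in T(u)$.*

*(b) If $Q$ projects onto the orthogonal complement of $A\,T(u_{F^c})$, then $\|A_F^*QA_F-\alpha\,\mathrm{Id}\|\le C\epsilon$.*

*Proof.* Condition on activities satisfying (6). The vectors $\mathrm ie^{\mathrm i\theta_j}a_j$, $j\in I$, form a real Gaussian matrix with $2m$ rows. By (F1), w.h.p. its singular values lie in $[c,C]$. The same holds for the vectors $e^{\mathrm i\theta_j}a_j$, so $\|A_I\|\le C$.

Fix $\ell$ and $F$, and let $Q_0$ be the projection $Q$ for $u=x^\ell$. It is independent of $A_F$ and has real rank $2m(\alpha+O(\epsilon))$. For a fixed unit vector $h$, the variable $2m\|Q_0A_Fh\|^2$ is chi-squared with that many degrees of freedom. By (F2), (F4) and a union bound, $\|A_F^*Q_0A_F-\alpha\,\mathrm{Id}\|\le C\epsilon$ for all $\ell$ and $F$, except with probability

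$$2n\,(en/4s)^{4s}\,9^{8s}\,e^{-\epsilon^2m/4}.$$

Since $n/s\le4H/(\epsilon^3\lambda)$, we have $s\log(en/s)\le C\epsilon^3\log(1/\epsilon)\,m$. The probability therefore vanishes for small $\epsilon$. The same argument with the identity in place of $Q_0$ gives $\|A_F\|\le2$.

Now let $F$ cover $u$. Off $F$, the vectors $u$ and $x^\ell$ have the same support. The matrix with columns $\mathrm iu_ja_j/\sqrt{p_j}$, $j\in I_\ell\setminus F$, is within $\epsilon\|A_I\|$ in norm of the corresponding matrix for $x^\ell$. So its singular values also lie in $[c,C]$, and $\|Q-Q_0\|\le C\epsilon$. This proves (b).

For $d\in T(u)$, part (b) gives $\|Ad\|\ge\|QA_Fd_F\|\ge c\|d_F\|$. Also $\|Ad\|\ge c\|d_{F^c}\|-C\|d_F\|$. These two bounds complete (a). ∎

The deterministic estimates below are made on the event of Lemma 1. The next lemma compares two updates.

**Lemma 2.** *Let $F$ cover $u$. Let $u'$ be a state and $f$ a vector, both supported in $I\cup F$. Compute $(d,r,v)$ by (4) from $u$ and $y-Af$. Compute $(d',r',v')$ from $u'$ and $y$. Put*

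$$\Delta=v+f-v',\qquad N=(\mathrm{Id}-\Pi_u)(u+f-u')+(\Pi_u-\Pi_{u'})(v'-u').$$

*Then*

$$\|r-r'\|+\|\Delta_{I\cup F}\|\le C\|N\|,\qquad\|\Delta_F\|\le C\epsilon\|N\|+C\|N_{F^c}\|. \tag{8}$$

*Moreover, wherever $f_j=0$,*

$$|N_j|\le\frac{|u_j-u_j'|}{\sqrt{p_j}}\Big(|u_j-u_j'|+|v_j'-u_j'|\Big). \tag{9}$$

*Proof.* Let $h=u+d+f-u'-d'$, which is supported in $I\cup F$. Then $Ah=r'-r$ and $\Delta=h-A^*Ah/\alpha$. The normal equations are $\Pi_uA^*r=0$ and $\Pi_{u'}A^*r'=0$. The second gives $d'=\Pi_{u'}(v'-u')$ and $A^*r'/\alpha=(\mathrm{Id}-\Pi_{u'})(v'-u')$. It follows that

$$(\mathrm{Id}-\Pi_u)h=(\mathrm{Id}-\Pi_u)N,\qquad\Pi_uA^*Ah=\alpha\Pi_uN .$$

Write $h_1=\Pi_uh$ and $h_2=h-h_1$. Then $\|h_2\|\le\|N\|$ and

$$c\|h_1\|^2\le\|Ah_1\|^2=\alpha\langle h_1,N\rangle-\langle Ah_1,Ah_2\rangle\le C\|h_1\|\|N\| .$$

Thus $\|h\|\le C\|N\|$, which gives the first bound in (8).

For $g\in T(u_{F^c})$ we have $\langle Ag,Ah\rangle=\alpha\langle g,N_{F^c}\rangle$. Hence $\|(\mathrm{Id}-Q)Ah\|\le C\|N_{F^c}\|$. Also $QAh=QA_Fh_F+QA(h_2)_{F^c}$, and the last term has norm at most $C\|N_{F^c}\|$. Lemma 1(b) now gives

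$$\|A_F^*Ah-\alpha h_F\|\le C\epsilon\|h\|+C\|N_{F^c}\|,$$

which proves the second bound.

For (9), put $\phi=|u_j-u_j'|/\sqrt{p_j}$. If both entries are nonzero, the radial part of $u_j-u_j'$ has length $\phi|u_j-u_j'|/2$. The two tangent projections then differ in norm by the sine of the angle between the tangents, which is at most $\phi$. If exactly one entry is zero, then $\phi=1$ and (9) is immediate. If both are zero, then $N_j=0$. ∎

We measure the error of a state by

$$\Psi(u)=\sum_j\psi_j(|u_j-x_j^\ell|),\qquad\psi_j(t)=\min\Big\{t^2,\frac{t^4}{\epsilon^2p_j}\Big\}.$$

Each $\psi_j$ is increasing, and $\psi_j(at)\le a^4\psi_j(t)$ for $a\ge1$. Also $|B(u)|\le\Psi(u)/(\epsilon^2p_\ell)$.

Let $r^0$ and $v^0$ be computed by (4) from the state $x^\ell$. Put $\xi=v^0-x^\ell$ and

$$\Xi_{\rm on}=\sum_{j\in I_\ell}\psi_j(|\xi_j|),\qquad\Xi_{\rm off}=\sum_{j\le\ell,\ j\notin I}|\xi_j|^2\,\mathbf 1\{|\xi_j|>(\tau-\eta/2)\sqrt{p_j}\}.$$

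A *genie update* computes (4), keeps the support of $u$, and sets $u_j^+=\sqrt{p_j}\,v_j/|v_j|$ on that support. If $v_j=0$, it leaves $u_j$ unchanged.

**Lemma 3.** *Let $\tau\in[\eta,1-\eta]$ and $\Xi=\Xi_{\rm on}+\Xi_{\rm off}$. Suppose $W=\Psi(u)+\Xi\le\epsilon^2sp_\ell$. Then an update of $u$ satisfies*

$$\Psi(u^+)+\sum_{j\in I_\ell}\psi_j(|v_j-x_j|)\le\tfrac18\Psi(u)+C\Xi, \tag{10}$$

$$\|r-r^0\|^2+\|(v-v^0)_{I\cup G}\|^2\le CW\quad\text{whenever }|G|\le s. \tag{11}$$

*For a genie update of a state with support $I_\ell$, the same holds with $\Xi=\Xi_{\rm on}$.*

*Proof.* Apply Lemma 2 with $u'=x^\ell$ and $f=0$, so that $\Delta=v-v^0$. Let

$$B=B(u)\cup\{j\in I_\ell:|\xi_j|>\epsilon\sqrt{p_j}\}.$$

Then $|B|\le s$. Let $F$ consist of $B$ and the positions of the $s$ largest $|\Delta_j|$.

For $j\in I_\ell$, put $t_j=\max\{|u_j-x_j|,|\xi_j|\}$. By (9), $|N_j|\le\min\{4t_j,2t_j^2/\sqrt{p_j}\}$. So $|N_j|^2\le16\psi_j(t_j)$, and $|N_j|^2\le4\epsilon^2\psi_j(t_j)$ when $j\notin B$.

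For $j\notin I_\ell$, we have $N_j=0$ unless $u_j\ne0$. In that case $j\in B$ and $|N_j|^2\le4\max\{p_j,|\xi_j|^2\}$. This maximum is a term of $\Psi(u)$ or of $\Xi_{\rm off}$.

Hence $\|N\|^2\le16W$ and $\|N_{F^c}\|^2\le4\epsilon^2W$. Now (8) gives (11), and also $\|\Delta_F\|^2\le C\epsilon^2W$. By the choice of $F$,

$$|\Delta_j|^2\le C\epsilon^2W/s\le C\epsilon^4p_\ell\qquad(j\notin F). \tag{12}$$

Therefore

$$\sum_{j\in I_\ell}\psi_j(|\Delta_j|)\le\|\Delta_F\|^2+C\epsilon^2\|\Delta_I\|^2\le C\epsilon^2W .$$

For $j\in I_\ell$ we have $v_j-x_j=\xi_j+\Delta_j$ and $|u_j^+-x_j|\le C|v_j-x_j|$. The latter follows from (7) if $j$ is kept, and from $\tau\le1-\eta$ if it is dropped. These indices thus contribute at most $C\Xi_{\rm on}+C\epsilon^2W$ to the left side of (10).

A false alarm at $j$ contributes $p_j$. It requires $|\xi_j|>(\tau-\eta/2)\sqrt{p_j}$ or $|\Delta_j|>\eta\sqrt{p_j}/2$, and by (12) the second alternative forces $j\in F$. So false alarms contribute at most $C\Xi_{\rm off}+C\epsilon^2W$. Taking $\epsilon$ small gives (10).

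In the genie case, neither $u$ nor $u^+$ has false alarms, so $\Xi_{\rm off}$ is never used. ∎

**Lemma 4.** *W.h.p., $\Xi_{\rm on}+\Xi_{\rm off}\le\epsilon^3sp_{\ell+1}$ for all $\ell<n$, with $\tau=\tau_1$. At $\ell=n$, we have $\Xi_{\rm on}=o(\bar mp_n/L)$ and $\|r^0\|^2=\alpha+o(1)$.*

*Proof.* Let $\ell<n$ and $q=p_{\ell+1}$. Given the activities, $z=y-Ax^\ell$ is $\mathcal{CN}(0,\sigma^2\,\mathrm{Id}/m)$ with $\sigma^2=1+\sum_{j>\ell}b_jp_j$. It is independent of $a_1,\dots,a_\ell$.

The ratio $\sigma^2/q$ is a positive constant plus a sum of independent $[0,1]$-valued variables. By (5), its mean is

$$\frac1{\gamma_{\ell+1}}+\lambda\le\frac{\alpha m}{(1+\delta)H}+1 .$$

The vector $r^0$ is a projection of $z$ of real rank $2m-|I_\ell|$. Since $m/H\gg\log n$, Bernstein's inequality, (F2) and (6) give, uniformly in $\ell$,

$$\sigma^2\le(1+o(1))\frac{\alpha mq}{(1+\delta)H},\qquad\|r^0\|^2=(1+o(1))\alpha\sigma^2. \tag{13}$$

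*Active users.* Condition on the activities and on $A_{I_\ell}$. By (F1), except with probability $Ce^{-cm}$, the map $z\mapsto\xi_{I_\ell}$ is real-linear with norm at most $C$. Then $\mathbf E|\xi_j|^4\le Cq^2/H^2$, so

$$\mathbf E\,\Xi_{\rm on}\le C\bar mq/(\epsilon^2H^2). \tag{14}$$

Each $\sqrt{\psi_j}$ is 2-Lipschitz, so $\sqrt{\Xi_{\rm on}}$ is $C$-Lipschitz in $z$. By (F3), $\Xi_{\rm on}\le C\bar mq/(\epsilon^2H^2)$ except with probability $e^{-c\bar m/H}$.

*Inactive users.* Condition on the activities, $A_I$ and $w$. For $j\notin I$, the variables $\xi_j=a_j^*r^0/\alpha$ are i.i.d. $\mathcal{CN}(0,\nu)$. By (13), $\nu\le q/((1+\delta/2)H)$. Since $(\tau_1-\eta/2)^2(1+\delta/2)\ge1+\delta/4$,

$$\Xi_{\rm off}\le\frac qH\sum_jE_j\mathbf 1\{E_j>(1+\delta/4)H\},$$

where the $E_j$ are i.i.d. exponential with mean one. At the point $\delta/16$, the moment generating function of each summand is at most $1+2\lambda e^{-\delta H/8}$. So for large $H_0$, the sum exceeds $\bar m/H$ with probability at most

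$$\exp\Big(4\bar me^{-\delta H/8}-\frac{\delta\bar m}{16H}\Big)\le e^{-c\bar m/H}.$$

A union bound over $\ell$ gives $\Xi_{\rm on}+\Xi_{\rm off}\le C\bar mq/(\epsilon^2H^2)$ w.h.p. This is at most $\epsilon^3sq$ once $H_0\ge C\epsilon^{-8}$.

At $\ell=n$ we have $\sigma^2=1\le mp_n/L$. So (14) holds with $p_n$ and $L$ in place of $q$ and $H$. Markov's inequality gives the claim for $\Xi_{\rm on}$, and (F2) gives the claim for $r^0$. ∎

### D. The Sequential Pass

We claim that, whenever the algorithm arrives at an index $\ell\le n$,

$$\Psi(u)\le\tfrac12\epsilon^2sp_\ell. \tag{15}$$

At $\ell=1$ we have $\Psi(0)\le p_1$, so (15) holds. Suppose it holds at some $\ell<n$. By Lemmas 3 and 4, every update at that index preserves (15) and obeys (10). After the prescribed number of updates,

$$\Psi(u)\le\tfrac1{16}\epsilon^2sp_{\ell+1}+C\epsilon^3sp_{\ell+1}.$$

Moving to index $\ell+1$ adds at most $p_{\ell+1}$ to $\Psi$. Since $\epsilon$ is small and $s\to\infty$, the claim follows.

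### E. The Genie-Aided Sequence

From now on $\ell=n$ and $q=p_n$. Starting from $\bar u^0=x$, let genie updates produce $\bar u^t$, with associated vectors $\bar r^t$ and $\bar v^t$. Put

$$R^2=\frac{\alpha^2mq}{(1+\delta)L}.$$

By (5), $R^2\ge\alpha$. Since $H\le L$, Lemma 4 gives $\Xi_{\rm on}=o(sq)$ and $\Xi_{\rm on}=o(R^2)$. By induction, Lemma 3 applies at every step, and the left sides of (10) and (11) stay below $C\Xi_{\rm on}$. Hence, uniformly in $t$,

$$\|\bar r^t\|\le(1+o(1))R,\qquad|G^t|=o(s), \tag{16}$$

where

$$G^t=\big\{j\in I:\max(|\bar u_j^t-x_j|,|\bar v_j^t-x_j|)>\epsilon\sqrt{p_j}/2\big\}.$$

Let $\|D\|_{(s)}$ be the Euclidean norm of the $s$ entries of $D$ that are largest in modulus. Put

$$\|D\|_\star=\|D\|_{(s)}+\sqrt\epsilon\,\|D\|.$$

**Lemma 5.** *Let $u$ be a state with $|B(u)|\le s$. Suppose $|\bar v_i^t-x_i|\le K\sqrt{p_i}$ for all $i\in I\cup\operatorname{supp}(u)$. Use the notation of Lemma 2 with $u'=\bar u^t$, in one of two cases:*

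*(i) $f=0$. Put $D=u-\bar u^t$ and $\omega=0$.*

*(ii) $f=x_{\{j\}}$ for some $j\in I$ with $u_j=0$. Let $D$ be $u-\bar u^t$ with entry $j$ set to zero, and put $\omega=|N_j|$.*

*Then, whenever $|G|\le s$,*

$$\|\Delta\|_{(s)}+\sqrt\epsilon\,\big(\|\Delta_{I\cup G}\|+\|r-\bar r^t\|\big)\le C\sqrt\epsilon\,\big((1+K)\|D\|_\star+\omega\big). \tag{17}$$

*Proof.* Let $F$ consist of $B(u)$, $G^t$, $G$ and the positions of the $s$ largest $|\Delta_i|$. Then $F$ covers $u$, and it contains $j$ in case (ii). By (9), $|N_i|\le(4+K)|D_i|$ wherever $f_i=0$, and $|N_i|\le3\epsilon|D_i|$ off $F$. Thus

$$\|N_F\|\le2(4+K)\|D\|_{(s)}+\omega,\qquad\|N_{F^c}\|\le3\sqrt\epsilon\,\|D\|_\star .$$

Substituting in (8) gives (17). ∎

### F. Missed Detection Probability

Let $K_t=\max_{j\in I}|\bar v_j^t-x_j|/\sqrt q$. We show that w.h.p.

$$K_t\le1-\tau_2-\eta/2\qquad\text{for all }t<t_*. \tag{18}$$

For each $j\in I$, run genie updates on the data $y-a_jx_j$, starting from $x$ with entry $j$ set to zero. Call the states $u^{t,j}$ and the residuals $r^{t,j}$. Given the activities, these are independent of $a_j$. By (F5) and a union bound, w.h.p.

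$$|a_j^*r^{t,j}|^2\le\|r^{t,j}\|^2\,\frac{\log k+2\log\log n}m\qquad(j\in I,\ t<t_*). \tag{19}$$

Let $D^{t,j}$ be $u^{t,j}-\bar u^t$ with entry $j$ set to zero. We prove (18) by induction, together with

$$\|D^{t,j}\|_\star\le\sqrt q,\qquad|\bar u_j^t-x_j|\le2\sqrt q\qquad(j\in I). \tag{20}$$

At $t=0$, both left sides in (20) vanish. Assume (20) at time $t$. Then $\|D^{t,j}\|^2\le q/\epsilon$, so

$$|B(u^{t,j})|\le1+|G^t|+4/\epsilon^3\le s .$$

Lemma 5(ii) applies with $K=K_t$ and

$$\omega\le|x_j-\bar u_j^t|+|\bar v_j^t-\bar u_j^t|\le(4+K_t)\sqrt q .$$

The left side of (17) is therefore at most $C\sqrt\epsilon(1+K_t)\sqrt q$. With (16), this gives

$$\|r^{t,j}\|\le(1+o(1))R+C(1+K_t)\sqrt q .$$

Since $u_j^{t,j}=0$, we have $\bar v_j^t-x_j=a_j^*r^{t,j}/\alpha-\Delta_j$. Apply (19) and maximize over $j$. As $L/m\to0$ and $\log\log n=o(L)$, we obtain

$$K_t\le\sqrt{\frac{\log k}{(1+\delta)L}}+\big(C\sqrt\epsilon+o(1)\big)(1+K_t).$$

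Now $(1+\delta)^{-1/2}\le1-2\eta$, and $(1-2\eta)\sqrt{(\log k)/L}=1-\tau_2-\eta$. Solving for $K_t$ gives (18) at time $t$, for small $\epsilon$.

In particular, $|\bar v_i^t|\ge\eta\sqrt{p_i}$ for $i\in I$. By (7), $|D_i^{t+1,j}|\le C|\Delta_i|$, and $D^{t+1,j}$ is supported in $I$. So (17) gives $\|D^{t+1,j}\|_\star\le C\sqrt{\epsilon q}\le\sqrt q$. Again by (7), $|\bar u_j^{t+1}-x_j|\le2K_t\sqrt q\le2\sqrt q$. This is (20) at time $t+1$.

### G. False Alarm Probability

For $j\notin I$ we have $\bar v_j^t=a_j^*\bar r^t/\alpha$. Given the activities, $\bar r^t$ is independent of $a_j$. By (F5), (16) and a union bound, w.h.p.

$$|\bar v_j^t|\le(1+o(1))\sqrt{\frac{q\,(\log(n-k)+2\log\log n)}{(1+\delta)L}}\le(\tau_2-\eta/2)\sqrt q \tag{21}$$

for all $j\notin I$ and $t<t_*$.

### H. Convergence of the Actual Iterates

Let $\hat u^t$ and $\hat v^t$ be the vectors in step 3 of the algorithm. At $t=0$, (21) says that $\Xi_{\rm off}=0$ for $\tau=\tau_2$. By Lemma 3, (15) persists throughout step 3. In particular, $|B(\hat u^t)|\le s$.

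By (18) and (21), each $|\bar v_j^t|$ lies on the correct side of $\tau_2\sqrt{p_j}$, with margin at least $\eta\sqrt{p_j}/2$. Consequently,

$$|\hat u_j^{t+1}-\bar u_j^{t+1}|\le(4/\eta)\,|\hat v_j^t-\bar v_j^t| .$$

Indeed, this is trivial if $|\hat v_j^t-\bar v_j^t|\ge\eta\sqrt{p_j}/2$. Otherwise the two decisions agree, and (7) applies.

The vector $D^t=\hat u^t-\bar u^t$ is supported in $I\cup B(\hat u^t)$. By (11),

$$\|D^1\|_\star\le C\epsilon\sqrt{sq}\le\sqrt{nq}.$$

Lemma 5(i), with $K=1$ and $G=B(\hat u^{t+1})$, gives

$$\|D^{t+1}\|_\star\le C\sqrt\epsilon\,\|D^t\|_\star\le\tfrac12\|D^t\|_\star .$$

Hence $\|D^{t_*}\|_\star<\sqrt q$. A wrong decision would produce an entry of modulus at least $\sqrt q$. The output is therefore $I$. ∎

## Appendix II: Proof of Theorem 2

### A. Proof Outline

Auxiliary notation from Appendix I is not retained. The phases are now i.i.d. uniform. Put $\Lambda=\log(1/\lambda)$. It suffices to prove the bound along subsequences on which

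$$\frac{\log(1+S)}{2\Lambda}\to X\in[0,\infty].$$

The cases $X=\infty$, $X=0$ and $0<X<\infty$ are treated in parts B, C and D respectively.

### B. The Dimension Bound

We show that $m\ge(1-o(1))k/2$ at any SNR, which settles the case $X=\infty$. Suppose instead that $2m\le(1-\beta)k$ along a subsequence, for a fixed $\beta>0$. Constants in this part depend on $\beta$.

*Reduction to one user.* Let $V$ be the set of the $\lceil\beta n/2\rceil$ weakest users. By Cauchy–Schwarz,

$$\frac1{|V|}\sum_{j\in V}\Pr(\text{error}\mid b_j=1)=\frac{\mathbf E[\mathbf 1_{\rm error}|I\cap V|]}{\lambda|V|}\le\sqrt{p_{\rm err}\Big(1+\frac1{\lambda|V|}\Big)}\to0 .$$

The same argument applies to $b_j=0$. So for some $j\in V$, both conditional error probabilities vanish.

By Markov's inequality, we can fix the other activities so that both still vanish and $J=I\setminus V$ has size $K=(1-\beta/2+o(1))k$. Then $2m\le(1-\beta/2)K$ for large $n$.

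The noise and all remaining users can be simulated. This yields a randomized test for $b_j$, with both error probabilities vanishing, that observes only $A'=A_{J\cup\{j\}}$ and $A'x_{J\cup\{j\}}$. Rescale so that $p_j=1$. Then $p_i\ge1$ for $i\in J$.

*A coupling of the two hypotheses.* Draw $t$ uniformly from the sphere of radius $K^{1/4}$ in $\mathbb R^J$, conditioned on

$$\|t\|_\infty\le\tfrac12,\qquad\sum_it_i^4\le9 .$$

This event has probability at least $1/2$ for large $K$, since before conditioning $\mathbf E\sum_i t_i^4\le3$ and $\|t\|_\infty\to0$ in probability. With independent uniform phases, set

$$x_i^0=\sqrt{p_i}\,e^{\mathrm i\theta_i},\qquad x_i^1=\Big(\sqrt{p_i-t_i^2}+\mathrm it_i\Big)e^{\mathrm i\theta_i}\qquad(i\in J),$$

and $x_j^0=0$, $x_j^1=e^{\mathrm i\theta_j}$. Then $x^0$ and $x^1$ have the laws of the signal under $b_j=0$ and $b_j=1$.

Draw the rows of $A'$ as independent Gaussian vectors, projected so that $A'(x^1-x^0)=0$. The test now sees the same data under both hypotheses, so its two error probabilities under the coupling sum to one.

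We will show that the coupled laws of $(x^0,A')$ and $(x^1,A')$ have densities with bounded second moment relative to the true laws. By Cauchy–Schwarz, both coupled error probabilities then vanish, which is a contradiction.

*The second moment.* Put $e_i=\sqrt{p_i-t_i^2}-\sqrt{p_i}$ for $i\in J$, and $e_j=1$, $t_j=0$. Then $\|e\|^2\le10$, and $e$ is an even, 1-Lipschitz function of $t$. Let $g=e+\mathrm it$.

Given $\theta$, the difference $x^1-x^0$ is a fixed diagonal unitary image of $g$. The phases of $x^1$ are also independent of $t$. Given those phases, the difference is such an image of $e-\mathrm it$, which has the same law as $g$.

For a unit vector $a$ and $0<\zeta<1$, consider the density of $\mathcal{CN}(0,\mathrm{Id}-\zeta aa^*)$ relative to $\mathcal{CN}(0,\mathrm{Id})$. A Gaussian integral shows that the densities for $a$ and $a'$ have inner product $(1-\zeta^2|a^*a'|^2)^{-1}$. Apply this to each row and let $\zeta\uparrow1$. Since the $\chi^2$ divergence is lower semicontinuous under weak convergence, both second moments are at most

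$$\mathbf E(1-\kappa)^{-m},\qquad\kappa=\frac{|g^*g'|^2}{\|g\|^2\|g'\|^2}, \tag{22}$$

where $g'=e'+\mathrm it'$ is an independent copy of $g$.

Let $\rho$, $\rho_1$ and $\rho_2$ be the cosines of the angles in the pairs $(t,t')$, $(e_J,t')$ and $(t,e_J')$. Each has density at most twice that of one coordinate of a uniform unit vector in $\mathbb R^K$. Hence each has density at most $C\sqrt K(1-z^2)^{(K-3)/2}$ at $z$. By comparison with Gaussian moments, each also satisfies

$$\mathbf Ee^{aK\rho^2/2}\le2(1-a)^{-1/2}\qquad(0\le a<1). \tag{23}$$

First consider the event $|\rho|\le K^{-1/10}$. Expanding $g^*g'$ gives

$$\kappa\le(|\rho|+10K^{-1/2})^2+20K^{-1/2}(\rho_1^2+\rho_2^2)=o(1).$$

Therefore

$$(1-\kappa)^{-m}\le C\exp\Big((1-\beta/4)K\rho^2/2+20\sqrt K(\rho_1^2+\rho_2^2)\Big).$$

The right side has bounded expectation, by Hölder's inequality and (23).

Next consider the event $|\rho|>K^{-1/10}$. Let $g\wedge g'$ be the vector of $2\times2$ minors of $(g,g')$. Lagrange's identity gives $\|g\wedge g'\|^2=(1-\kappa)\|g\|^2\|g'\|^2$. The real part of $g\wedge g'$ is $e\wedge e'-t\wedge t'$. Here $\|t\wedge t'\|^2=K(1-\rho^2)$, while

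$$\|e\wedge e'\|^2\le\|e\|^2\|e-e'\|^2\le10\min_\pm\|t\pm t'\|^2\le20\sqrt K(1-\rho^2).$$

Since $\|g\|^2,\|g'\|^2\le\sqrt K+10$, we get $1-\kappa\ge(1-CK^{-1/4})(1-\rho^2)$. This event therefore contributes at most

$$C\sqrt K\,e^{CK^{3/4}}\int_{K^{-1/10}<|z|\le1}(1-z^2)^{(K-3)/2-m}\,dz\le e^{CK^{3/4}-cK^{4/5}}\to0 .$$

So (22) is bounded, as required.

### C. The Sum-Rate Bound

Let $X<\infty$. Since $S\to\infty$, we have $\Lambda\to\infty$. Write $\mathsf H$ for entropy and $\mathsf h$ for differential entropy, and let $P$ be the law of the activity vector $b$.

For large $n$, $\log(1/P(b))\le|I|\Lambda+2k$. Conditioning on the error indicator and using Cauchy–Schwarz gives

$$\mathsf H(b\mid y,A)\le\log2+\mathbf E\big[\mathbf 1_{\rm error}\log(1/P(b))\big]=o(k\Lambda).$$

Each $b_j$ has entropy at least $\lambda\Lambda$. So, uniformly over sets $U$ of users,

$$(k-\lambda|U|)\Lambda\le\mathsf h(y\mid b_U,A)-\mathsf h(y\mid b,A)+o(k\Lambda). \tag{24}$$

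For $U=\emptyset$, the entropy difference is at most $\mathsf h(y)-\mathsf h(w)\le m\log(1+S)$. This settles the case $X=0$, where $M(S,\Lambda)\sim k\Lambda/\log(1+S)$.

### D. The Intermediate Regime

Let $0<X<\infty$, and suppose the bound fails along a subsequence. A receiver can discard measurements and rescale the rest, so we may increase $m$ until

$$\frac mk\to\mu,\qquad\frac12<\mu<\frac1{2(1-e^{-X})}. \tag{25}$$

For $z\ge0$, put $U=\{j:mp_j>e^z\}$ and $\Phi(z)=\lambda|U|$. We bound the two entropies in (24).

*Upper bound.* For active $j\in U$, round $x_j$ to the nearest of $\lceil(mp_je^{-z})^{1/2}\rceil$ equally spaced points on its circle, and call the result $\tilde x_j$. Set $\tilde x_j=0$ for all other $j$. Then $|x_j-\tilde x_j|^2\le\pi^2b_je^z/m$ for every $j$. Using $\mathsf h(y\mid b_U,A)\le\mathsf H(\tilde x\mid b_U)+\mathsf h(y-A\tilde x)$ and the Gaussian maximum-entropy bound, we obtain

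$$\mathsf h(y\mid b_U,A)-\mathsf h(w)\le\frac\lambda2\sum_j\big(\log(mp_j)-z\big)_++mz+O(k). \tag{26}$$

*Lower bound.* Fix activities with $|I|\le2m-2$. Let $x'$ have the same support as $x$ and fresh phases. By Jensen's inequality, the entropy of $y$ given $A$ and these activities exceeds $\mathsf h(w)$ by at least

$$-m-\log\mathbf Ee^{-m\|y-Ax'\|^2}=-m-\log\mathbf E\big(2+\|x-x'\|^2\big)^{-m}.$$

Let $G$ be a gamma variable with shape $m$ and scale one. Then $(2+a)^{-m}\le\mathbf Ee^{-Ga}$ for $a\ge0$. For active $j$, integration over the phase gives

$$\mathbf E\big[e^{-G|x_j-x_j'|^2}\mid G\big]\le\min\{1,(Gp_j)^{-1/2}\}.$$

We use the second bound when $mp_j>1$ and the first otherwise. For $0\le a\le m-1$,

$$\mathbf E(m/G)^a\le1+\frac{m^{m-1}}{(m-1)!}\le1+e^m .$$

The entropy excess is therefore at least $\frac12\sum_{j\in I}(\log(mp_j))_+-3m$. For all other activities it is nonnegative.

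By (25), $\Pr(|I|\le2m-2\mid b_j=1)\to1$. By concavity,

$$\lambda\sum_j\big(\log(mp_j)\big)_+\le k\log(1+mS/k)=O(k\Lambda).$$

Averaging over the activities thus gives

$$\mathsf h(y\mid b,A)-\mathsf h(w)\ge\frac\lambda2\sum_j\big(\log(mp_j)\big)_+-o(k\Lambda). \tag{27}$$

*A differential inequality.* The weighted sums in (27) and (26) differ by $\frac12\int_0^z\Phi$. So there is a sequence $\varepsilon_n\to0$ such that, for all $z\ge0$,

$$(k-\Phi(z))\Lambda\le Y(z):=\varepsilon_nk\Lambda+\int_0^z\Big(m-\frac{\Phi(z')}2\Big)dz' . \tag{28}$$

Hence $Y'\le m-k/2+Y/(2\Lambda)$ almost everywhere. By Grönwall's inequality,

$$Y(z)\le(2m-k)\Lambda\big(e^{z/(2\Lambda)}-1\big)+\varepsilon_nk\Lambda e^{z/(2\Lambda)} .$$

Take $z=\log(1+S)+\sqrt\Lambda$. Then $z/(2\Lambda)\to X$, and the power constraint gives $\Phi(z)\le mSe^{-z}=o(k)$. Dividing (28) by $k\Lambda$ and passing to the limit yields

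$$1\le(2\mu-1)(e^X-1).$$

Equivalently, $\mu\ge1/(2(1-e^{-X}))$, which contradicts (25). ∎

## References

[1] A. K. Fletcher, S. Rangan and V. K. Goyal, "On–off random access channels: A compressed sensing framework," arXiv:0903.1022, 2009.

[2] A. K. Fletcher, S. Rangan and V. K. Goyal, "Ranked sparse signal support detection," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[3] X. Chen, T.-Y. Chen and D. Guo, "Capacity of Gaussian many-access channels," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[4] M. Ndaoud and A. B. Tsybakov, "Optimal variable selection and adaptive noisy compressed sensing," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[5] Y. Jin, Y.-H. Kim and B. D. Rao, "Support recovery of sparse signals," arXiv:1003.0888, 2010.

[6] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[7] D. L. Donoho, A. Javanmard and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

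[8] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<C$," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[9] S. Foucart, "Hard thresholding pursuit: An algorithm for compressive sensing," *SIAM J. Numer. Anal.*, vol. 49, 2011.

[10] A. Javanmard and A. Montanari, "Hypothesis testing in high-dimensional regression under the Gaussian random design model: Asymptotic theory," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[11] Y. Zhong and N. Boumal, "Near-optimal bounds for phase synchronization," *SIAM J. Optim.*, vol. 28, 2018.

[12] Y. I. Ingster, A. B. Tsybakov and N. Verzelen, "Detection boundary in sparse regression," *Electron. J. Stat.*, vol. 4, 2010.

[13] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*, Cambridge Univ. Press, 2012.

[14] M. J. Wainwright, *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*, Cambridge Univ. Press, 2019.
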